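\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\inner}[1]{\langle #1\rangle}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\rem}{rem}

\title{The Price of Efficiency in Robust Learning of \\ Fixed-Structure Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
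We consider learning a Bayesian network on $d$ binary variables, with a known graph, from samples of which an $\eps$-fraction has been corrupted. Total variation error $O(\eps)$ is achievable in exponential time. We show that the factor lost by polynomial-time algorithms is $d^{1/2\pm o(1)}$, assuming near-exponential hardness of learning parity with noise (LPN). We give a polynomial-time algorithm with error $\tilde O(\eps\sqrt d)$ for every network, with no condition on its graph or its probabilities. We then prove that error $\eps\, d^{1/2-\gamma}$ is not achievable in polynomial time for any $\gamma>0$, even for two-layer networks whose conditional probabilities are all close to $1/2$. For statistical query algorithms this lower bound is unconditional.

Earlier efficient algorithms have error $\tilde O(\eps/\sqrt\alpha)$ on balanced networks, where $\alpha$ is the probability of the rarest parental configuration, and it was open whether the dependence on $\alpha$ can be removed. Our results show that it cannot. In the statistical query model, even the exponent $1/2$ cannot be improved.
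\end{abstract}

\section{Introduction}

A Bayesian network describes a high-dimensional distribution by a directed acyclic graph and a table of conditional probabilities~\cite{KF09}. When the graph is known and every variable is observed, the table can be learned by counting~\cite{Das97}. This paper asks how much accuracy an efficient learner must give up when some of the samples are corrupted. All variables are binary, and we use the standard strong corruption model.

\begin{definition}[$\eps$-Corrupted Samples]
\label{def:adv}
The learner chooses $N$, and $N$ independent samples are drawn from an unknown distribution $P$. An adversary who knows $P$, the samples and the learner replaces up to $\eps N$ of them by arbitrary points. The learner receives the resulting set, which is called $\eps$-corrupted.
\end{definition}

The goal is to output a distribution $Q$ that is close to $P$ in total variation distance. Let $d$ be the number of variables and $m$ the size of the table. With unlimited computation the problem is well understood. The networks on a given graph have an $\eps$-cover of size $(d/\eps)^{O(m)}$, so the minimum distance estimator~\cite{Yat85} attains error $O(\eps)$ from $\tilde O(m/\eps^2)$ samples.\footnote{The notation $\tilde O$ hides factors polylogarithmic in $m$ and $1/\eps$.}

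Cheng, Diakonikolas, Kane and Stewart~\cite{CDKS18} gave the first efficient algorithm with dimension-independent error, and Cheng and Lin~\cite{CL21} gave one that runs in nearly-linear time. Both require every conditional probability to lie in $[c,1-c]$, and every parental configuration to have probability at least $\alpha$. The error in~\cite{CL21} is
\begin{equation}
\label{eq:CL}
O\bigl(\eps\sqrt{\log(1/\eps)}\big/\sqrt{\alpha c}\bigr), \qquad\text{provided that } \alpha=\tilde\Omega(\eps^{2/3}c^{-1/3}).
\end{equation}
The dependence on $\alpha$ is a serious restriction, since a single node with $f$ parents forces $\alpha\le 2^{-f}$. Cheng and Lin single out the removal of $c$ and $\alpha$ from this bound as an important open question.

For unrestricted networks the known bounds are far apart. The empirical table has error $O(\eps d)$. The strongest computational lower bound we know of is $\Omega(\eps\sqrt{\log(1/\eps)})$, which holds already for product distributions~\cite{DKS22}. This leaves the following question.

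\begin{quote}
\em How close to the optimal error $O(\eps)$ can a polynomial-time algorithm come on arbitrary Bayesian networks of known structure?
\end{quote}

\subsection{Our Results and Contributions}

We show that the answer is a factor of $d^{1/2\pm o(1)}$. The upper bound makes no assumption on the network.

\begin{theorem}[informal statement]
\label{thm:simple-upper}
Given the graph of an arbitrary Bayesian network $P$ and $O(m/\eps^2)$ $\eps$-corrupted samples, one can compute in time $\poly(m/\eps)$ a network $Q$ on the same graph with $\dtv(P,Q)=\tilde O(\eps\sqrt d)$.
\end{theorem}

The lower bound holds for \emph{two-layer} networks, in which every edge goes from a root to a leaf.

\begin{theorem}[informal statement]
\label{thm:simple-lower}
Fix $\gamma>0$, and consider two-layer networks with all conditional probabilities in $[0.49,0.51]$.
\begin{itemize}
\item[(i)] Unless $n$-dimensional LPN can be solved in time $2^{n^{1-\Omega(1)}}$, no algorithm with running time $\poly(m/\eps)$ has error $\tilde O(\eps\,d^{1/2-\gamma})$.
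\item[(ii)] Unconditionally, no statistical query (SQ) algorithm of complexity $\poly(m/\eps)$ has error $\tilde O(\eps\,d^{1/2-\gamma})$, and none has error $\tilde O(\eps/\alpha^{1/2-\gamma})$.
\end{itemize}
\end{theorem}

The formal versions are Theorems~\ref{thm:upper}, \ref{thm:sq} and~\ref{thm:lpn}. The learner in Theorem~\ref{thm:simple-lower} need not output a Bayesian network. In (i) its hypothesis only needs efficiently computable probabilities, and in (ii) it is arbitrary. Theorem~\ref{thm:sq} also gives a loss of $d^{\Omega(1)}$ for networks of in-degree two.

Thus the question of Cheng and Lin has a negative answer. The hard instances for $\alpha$ satisfy the hypothesis of~\eqref{eq:CL}, and they match its factor $1/\sqrt\alpha$ up to an arbitrarily small power of $\alpha$.

The lower bounds concern guarantees that are nearly linear in $\eps$, such as~\eqref{eq:CL}. They use a small value of $\eps$, which is inverse polynomial in $d$ in (ii) and inverse quasi-polynomial in (i). They do not exclude a weaker dimension-independent guarantee such as $O(\sqrt\eps)$, and we leave that question open.

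\paragraph{Our Contributions.}
Both results come from the same phenomenon. The error in a table can be spread very unevenly over the samples: a typical sample may use a few incorrect entries, while a rare but genuine sample uses almost $d$ of them.

For the lower bound, we show that an adversary can exploit these rare samples. By changing mostly them, it can cancel every low-degree statistic of a bias that is visible on typical samples. The cost of doing so is smaller than the bias by a factor of nearly $\sqrt d$.

For the algorithm, the same phenomenon means that good samples can look like outliers at every scale. We give a filter that selects its own scale. We then show that plain gradient steps with this filter make progress in an $\ell_1$ potential, whatever the configuration probabilities are.

\subsection{Related Work}

\paragraph{Bayesian Networks.}
The closest works are~\cite{CDKS18,CL21}. From~\cite{CDKS18} we take the expansion of a sample into an $m$-dimensional vector, and the use of its second moment matrix with the diagonal removed. From~\cite{CL21} we take the idea of repeatedly improving a table by a robust estimate of the mean of these vectors.

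\paragraph{Efficient Robust Estimators.}
Robust statistics goes back to Huber~\cite{Hub64}. Efficient high-dimensional estimators based on second moments were introduced in~\cite{DKKLMS16,LRV16}, and gradient descent with robust gradients is studied in~\cite{PSBR20}. Semidefinite relaxations of Grothendieck type~\cite{AN06} were used for robust estimation in the $\ell_1$ norm in~\cite{SCV18,JO20,CLM20}, and our filter uses such a relaxation.

\paragraph{Lower Bounds for Robust Estimation.}
SQ lower bounds by moment matching were brought to robust statistics in~\cite{DKS17}. Diakonikolas, Kane and Sun~\cite{DKS22}, building on~\cite{DFTWW15}, treat product distributions and Ising models by hiding a moment-matching distribution on a subset of the coordinates. The gaps they obtain are at most logarithmic in $1/\eps$. Our SQ argument follows this scheme with a new hidden distribution. Its interpolation points are scaled squares, as in \v{S}palek's dual polynomial for OR~\cite{Spa08}. Its amplification step is in the spirit of direct product theorems for polynomials~\cite{She12}.

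\paragraph{Misspecified Autoregressive Models.}
Rohatgi, Block, Huang, Krishnamurthy and Foster~\cite{RBHKF25} study a related approximation factor for softmax-linear autoregressive models of length $d$, measured in squared Hellinger distance. They obtain $\tilde O(d)$ in polynomial time, and show that $2^{\log^{1-\Omega(1)}d}$ is cryptographically hard. Their hardness result is for this richer class of models. A factor of $d$ in squared Hellinger distance gives only $O(\sqrt{\eps d})$ in our metric.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:overview} explains the approach and states the two key lemmas. Sections~\ref{sec:filter} and~\ref{sec:main} give the algorithm, and Sections~\ref{sec:gadget} and~\ref{sec:lower} give the lower bounds.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Bayesian Networks.}
Let $H$ be a directed acyclic graph on $[d]$, numbered in topological order. A distribution $P$ on $\{0,1\}^d$ is a Bayesian network on $H$ if the conditional law of each coordinate, given the earlier ones, depends only on its parents.

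\paragraph{Conditional Probability Table.}
A parental configuration is a node together with an assignment to its parents. We index the configurations by $k\in[m]$, so $m\ge d$. A point $x$ activates exactly one configuration $k(i,x)$ at each node $i$, and this configuration is determined by $x_1,\dots,x_{i-1}$. The table $p\in[0,1]^m$ of $P$ lists the probability that a node equals $1$ given each of its configurations. We say that $P$ is $c$-balanced if $p\in[c,1-c]^m$, and we write $\alpha$ for the smallest probability under $P$ that a configuration is active. The letter $q$ denotes another table, and $Q$ its network.

\paragraph{Notations.}
We write $z_+=\max(z,0)$, and $U$ for the uniform distribution on a cube. The input samples are $X_1,\dots,X_N$. The set $B\subset[N]$ indexes the replaced samples, and $G=[N]\setminus B$. The symbol $\Eh$ denotes the average over the $N$ samples \emph{before} corruption. For weights $w\in[0,1]^N$, the removed mass is $\rem(w)=\frac1N\sum_i(1-w_i)$. We assume $\eps\le1/3$ and set
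\[
R=\sqrt{d\ln(1/\eps)}\ \ge\ \sqrt d .
\]

\subsection{Total Variation Distance between Bayesian Networks}

The \emph{drift} of a table $q$ at a point $x$ is its total error on the entries that $x$ uses:
\[
\Delta_q(x)=\sum_{i=1}^d\bigl|p_{k(i,x)}-q_{k(i,x)}\bigr| .
\]

\begin{lemma}
\label{lem:tv}
$\dtv(P,Q)\le 2\,\E_{X\sim P}[\min(1,\Delta_q(X))]$.
\end{lemma}

\begin{proof}
Generate $X\sim P$ and $X'\sim Q$ node by node, comparing the relevant table entries with the same uniform variable $V_i\in[0,1]$. If $X\ne X'$, then at the first node $i$ where they differ, $V_i$ lies between $p_{k(i,X)}$ and $q_{k(i,X)}$. Given $V_1,\dots,V_{i-1}$, the latter event has probability $\delta_i=|p_{k(i,X)}-q_{k(i,X)}|$, and $\delta_1,\dots,\delta_i$ are already determined. Hence
\[
\Pr[X\neq X']\le\Pr[\Delta_q(X)>1]+\E\Bigl[\sum_i\delta_i\,\mathbf 1\{\delta_1+\dots+\delta_i\le1\}\Bigr].
\]
Each of the two terms is at most $\E[\min(1,\Delta_q(X))]$.
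\end{proof}

\subsection{Expanded Samples and Their Second Moments}

As in~\cite{CDKS18,CL21}, let $f(x,q)\in\R^m$ have entry $x_i-q_{k(i,x)}$ in position $k(i,x)$ for each $i$, and zeros elsewhere. It has at most $d$ nonzero entries, all in $[-1,1]$. For $u\in[-1,1]^m$, define
\[
a_u(x)=u^\top f(x,p),\qquad e_u(x)=(|a_u(x)|-R)_+,\qquad
\phi_{u,q}(x)=\bigl(u^\top f(x,q)\bigr)^2-\sum_k u_k^2f(x,q)_k^2 .
\]
Let $M(w,q)$ be the matrix $\frac1N\sum_iw_if(X_i,q)f(X_i,q)^\top$ with its diagonal set to zero. It is linear in $w$, and
\[
u^\top M(w,q)u=\frac1N\sum_iw_i\,\phi_{u,q}(X_i).
\]
For a symmetric matrix $M$, let $\sdp(M)=\max\{\inner{M,V}:V\succeq0,\ V_{kk}\le1\text{ for all }k\}$.

\begin{lemma}
\label{lem:groth}
$\max_{u\in[-1,1]^m}u^\top Mu\ \le\ \sdp(M)\ \le\ 4\max_{u\in[-1,1]^m}|u^\top Mu|$.
\end{lemma}

\begin{proof}
For the first inequality take $V=uu^\top$. Grothendieck's inequality (see~\cite{AN06}) implies that $\sum_{k,l}M_{kl}\inner{v_k,v_l}\le2\max_{y,z\in[-1,1]^m}y^\top Mz$ for all vectors $v_k$ of norm at most $1$. Finally, $y^\top Mz$ is the difference of the values of the quadratic form at $(y+z)/2$ and $(y-z)/2$.
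\end{proof}

\subsection{Deterministic Conditions on Good Samples}
\label{sec:cond}

The analysis uses the uncorrupted samples only through the following conditions, which must hold for all $u\in[-1,1]^m$ and all $q\in[0,1]^m$:
\begin{gather}
\bigl|\Eh[a_u]\bigr|\le\eps\sqrt d,\qquad \bigl|\Eh[\phi_{u,p}]\bigr|\le\eps d,\qquad \Eh[e_u^2]\le\eps d, \label{eq:moments}\\
\E_P[\min(1,\Delta_q)]\le\Eh[\min(1,\Delta_q)]+3\eps R. \label{eq:drift}
\end{gather}
Appendix~\ref{app:cond} shows that they hold with probability at least $19/20$ when $N\ge C_0m/\eps^2$, for a universal constant $C_0$.

\subsection{Statistical Queries and LPN}

An SQ algorithm~\cite{Kea98,FGRVX17} accesses a distribution $\tilde P$ by adaptively submitting functions $\varphi:\{0,1\}^d\to[-1,1]$. For each one it receives an arbitrary number within $\tau$ of $\E_{\tilde P}[\varphi]$, where $\tau$ is the tolerance. As in~\cite{DKS17,DKS22}, corruption in this model means that $\tilde P$ is any distribution with $\dtv(\tilde P,P)\le\eps$. The algorithm \emph{has error $\delta$} if, for all allowed $P$, $\tilde P$ and answers, it outputs with probability at least $2/3$ a distribution within distance $\delta$ of $P$.

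In the $n$-dimensional LPN problem, an algorithm may draw as many pairs $(a,o)\in\F_2^n\times\F_2$ as its running time allows, with $a$ uniform. It must decide, with probability at least $0.6$ in each case, whether $o$ is an independent uniform bit or $o=\inner{a,x}+e$. Here $x\in\F_2^n$ is a fixed secret and $e$ is a fresh $\mathrm{Bernoulli}(1/4)$ bit. The algorithm of Blum, Kalai and Wasserman~\cite{BKW03} takes time $2^{O(n/\log n)}$. It is a standard conjecture that time $2^{O(n^{\beta})}$ does not suffice for any $\beta<1$.

\section{Overview of Our Approach}
\label{sec:overview}

\paragraph{A Direction of Progress.}
Suppose our current table is $q$, and let $u$ be the sign vector of $p-q$. Then
\[
u^\top f(x,q)=a_u(x)+\Delta_q(x).
\]
Under $P$, the first term has mean zero and fluctuations of order at most $\sqrt d$. So the average of $f(X,q)$ over good samples correlates with $u$ whenever the drift is large. We would like to reweight the samples so that the bad ones cannot spoil this correlation.

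The usual method is to force the second moments to be small. The difficulty is that the drift can have a very heavy tail when there is no lower bound on $\alpha$. A strict bound on second moments then deletes exactly the good samples that carry the signal, and a lenient bound leaves the adversary too much room.

We therefore let the bound vary, and charge $\Theta(\eps)$ units of removed mass each time it doubles. If the cheapest solution uses a lenient bound, then halving that bound must be expensive. This can only happen when the retained good samples have a large drift, large enough to outweigh the adversary. Section~\ref{sec:filter} turns this into the following lemma.

\begin{lemma}[Progress]
\label{lem:progress}
Assume the conditions of Section~\ref{sec:cond}. Given any $q\in[0,1]^m$, one can compute in polynomial time a vector $\nu\in\R^m$ with $\|\nu\|_2^2\le d$ and the following property. If $u\in[-1,1]^m$ satisfies
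\begin{equation}
\label{eq:sign}
u_k(p_k-q_k)\ge|p_k-q_k|-\eps/d\qquad\text{for all }k,
\end{equation}
then $\dtv(P,Q)\le4\,u^\top\nu+O(\eps R\log(d/\eps))$.
\end{lemma}

The negative gradient of a smoothed version of $\|p-q\|_1$ satisfies~\eqref{eq:sign}. Small steps along $\nu$ decrease this potential as long as $Q$ is far from $P$.

\paragraph{A Bias That Is Cheap to Hide.}
For the lower bound, take uniform roots $\xi$ and many leaves. Each leaf is a fair coin, except that it has a tiny bias when a certain conjunction of roots holds. Call the leaf \emph{live} in that case. On a sample with $Z$ live leaves, moving the mean of their sum by a small amount $\delta$ costs only about $\delta/\sqrt Z$ in total variation.

We arrange that typical samples have few live leaves, while rare samples have close to $d$. The adversary cancels the bias by adding a compensating bias on the rare samples, where this is cheap. With suitable signs, it also cancels the correlation of every leaf with every low-degree function of the roots.

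To state this, write $\chi_I(\xi)=(-1)^{\sum_{i\in I}\xi_i}$, and let leaves take values in $\{\pm1\}$. Given integers $r\ge8$ and $g,D\ge1$, let $L=2^b$ be the least power of four with $L\ge(300D^2)^r$, and set
\begin{equation}
\label{eq:params}
t=rg,\qquad h=tLb,\qquad \eps=L^{-2tL},\qquad \delta=\eps\,L^{t(1/2-2/r)} .
\end{equation}

\begin{lemma}[Hidden Bias]
\label{lem:gadget}
There is a $0.49$-balanced two-layer network $P_\ast$ with $h$ uniform roots $\xi_i$ and $L^t$ leaves $y_\omega$, in which each leaf has $tb$ parents and depends only on their conjunction. There is also a function
\[
F(\xi,y)=\sum_{\omega}\ \sum_{|I|\ge gD}\widehat F(\omega,I)\,y_\omega\,\chi_I(\xi),
\qquad \sum_{\omega,I}|\widehat F(\omega,I)|\le\tfrac12 ,
\]
whose coefficients are computable in time $\poly(1/\eps)$, such that the distribution $\tilde P_\ast$ with density $1+F$ relative to $U$ satisfies
\[
\dtv(P_\ast,\tilde P_\ast)\le\eps\qquad\text{and}\qquad\dtv(P_\ast,U)\ge\delta .
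\]
\end{lemma}

The ratio $\delta/\eps$ is nearly the square root of the number of leaves. Each leaf depends on $tb$ roots, but $\tilde P_\ast$ differs from $U$ only through parities of at least $gD$ roots. Since $b=O(r\log D)$, the second number is much larger than the first when $D$ is large. In Section~\ref{sec:lower} we hide each root behind an $\ell$-bit key. The table then has size $2^{O(tb\ell)}$, whereas detecting $F$ requires finding $gD\ell$ bits of key at once.

\section{Filtering at the Right Scale}
\label{sec:filter}

In this section we prove Lemma~\ref{lem:progress}. Fix $q$, write $\Delta=\Delta_q$ and $M(w)=M(w,q)$, and assume the conditions of Section~\ref{sec:cond}. Set
\[
K=2^{12},\qquad J=\lceil\log_2(d/\eps)\rceil,\qquad \rho=2K\eps J,\qquad
\beta_j=16\cdot2^{j/2}\rho R,\qquad \lambda_j=\beta_j^2/\eps .
\]

\begin{definition}[The Filter]
\label{def:filter}
A pair $(j,w)$ with $j\in\{0,\dots,J\}$ and $w\in[0,1]^N$ is \emph{feasible} if $\sdp(M(w))\le\lambda_j$. Its \emph{cost} is $\rem(w)+K\eps j$. The filter finds a feasible pair whose cost is within $\eps$ of the minimum, and returns
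\[
\nu=\frac1N\sum_{i=1}^Nw_if(X_i,q).
\]
\end{definition}

By duality, $\sdp(M)=\min\{\sum_ky_k:y\ge0,\ \diag(y)\succeq M\}$. So for each $j$, minimizing the cost is a semidefinite program. It suffices to solve it approximately: a solution that violates the constraint by a factor of $1+\eps/4$ becomes feasible when $w$ is divided by that factor, and this adds at most $\eps/4$ to the cost. The filter therefore runs in polynomial time, with weights of $O(\log(d/\eps))$ bits. Also $\|\nu\|_2^2\le d$, since $\|f(x,q)\|_2^2\le d$.

The pair consisting of $j=J$ and the all-ones weights is feasible, because $\|f(x,q)\|_1^2\le d^2\le\lambda_J$. Hence the filter's output satisfies
\begin{equation}
\label{eq:rem}
\rem(w)\le K\eps J+\eps .
\end{equation}

For any weights $w$, define the \emph{retained drift}
\[
A(w)=\frac1N\sum_{i\in G}w_i\,\Delta(X_i).
\]
We first describe the good samples in terms of this quantity.

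\begin{lemma}
\label{lem:good}
Suppose that $w$ vanishes on $B$ and $\rem(w)\le\rho$. Then for every $u\in[-1,1]^m$,
\begin{itemize}
\item[(i)] $\bigl|\frac1N\sum_iw_i\,a_u(X_i)\bigr|\le3\rho R$,
\item[(ii)] $-6\rho R^2-4RA(w)\ \le\ u^\top M(w)u\ \le\ 6\rho R^2+4RA(w)+\frac2N\sum_iw_i\Delta(X_i)^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $w$ vanishes on $B$, every $w$-weighted average may be taken over the uncorrupted samples. We use $\eps\le\rho$, $d\le R^2$ and $|a_u|\le R+e_u$ throughout. By~\eqref{eq:moments} and Cauchy--Schwarz,
\[
|\Eh[wa_u]|\le|\Eh[a_u]|+\Eh[(1-w)(R+e_u)]\le\eps\sqrt d+\rho R+\sqrt{\rho\eps d}\le3\rho R,
\]
which is (i). Similarly, $|\phi_{u,p}|\le\max(a_u^2,d)\le2R^2+2e_u^2$, so
\begin{equation}
\label{eq:phi-p}
|\Eh[w\phi_{u,p}]|\le\eps d+2\rho R^2+2\eps d\le5\rho R^2 .
\end{equation}

Now fix $x$ and write $u^\top f(x,q)=a_u+z$, where $|z|\le\Delta$. On an active configuration $k$ we have $|f(x,q)_k^2-f(x,p)_k^2|\le2|p_k-q_k|$. Therefore $\phi_{u,q}-\phi_{u,p}$ is within $2\Delta$ of $2a_uz+z^2$. Since $|2a_uz|\le2R\Delta+e_u^2+z^2$ and $R\ge1$,
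\[
-4R\Delta-e_u^2\ \le\ \phi_{u,q}-\phi_{u,p}\ \le\ 4R\Delta+e_u^2+2\Delta^2 .
\]
Averaging with the weights $w$, and using~\eqref{eq:phi-p} and $\Eh[e_u^2]\le\rho R^2$, gives (ii).
\end{proof}

From now on $(j,w)$ is the pair chosen by the filter, and $A=A(w)$. The next lemma says that at scale $j$ the adversary can cancel only $O(\beta_j)$ of the retained drift, apart from a constant fraction of it.

\begin{lemma}
\label{lem:sound}
If $u\in[-1,1]^m$ satisfies~\eqref{eq:sign}, then $u^\top\nu\ge\frac34A-2\beta_j$.
\end{lemma}

\begin{proof}
Split $w=w^G+w^B$ into its parts on $G$ and on $B$. By~\eqref{eq:rem}, $\rem(w^G)\le K\eps J+2\eps\le\rho$, so Lemma~\ref{lem:good} applies to $w^G$. Condition~\eqref{eq:sign} gives $u^\top f(x,q)\ge a_u(x)+\Delta(x)-\eps$ for every $x$. Hence the good samples contribute at least $A-3\rho R-\eps$ to $u^\top\nu$.

The diagonal terms of the bad samples sum to at most $\eps d$. By feasibility, Lemma~\ref{lem:groth} and Lemma~\ref{lem:good}(ii),
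\begin{align*}
\frac1N\sum_{i\in B}w_i\bigl(u^\top f(X_i,q)\bigr)^2
&\le u^\top M(w)u-u^\top M(w^G)u+\eps d\\
&\le\lambda_j+7\rho R^2+4RA\ \le\ 2\lambda_j+4RA .
\end{align*}
By Cauchy--Schwarz, the contribution of the bad samples to $u^\top\nu$ has absolute value at most
\[
\sqrt{\eps(2\lambda_j+4RA)}\le\sqrt2\,\beta_j+2\sqrt{\eps RA}\le\sqrt2\,\beta_j+A/4+4\eps R .
\]
The lemma follows because $3\rho R+\eps+4\eps R\le8\rho R\le\beta_j/2$.
\end{proof}

The charge on $j$ ensures that a lenient scale is chosen only when the retained drift is large.

\begin{lemma}
\label{lem:scale}
If $j\ge1$, then $A>8\beta_j$.
\end{lemma}

\begin{proof}
Suppose that $A\le8\beta_j$, and let $\theta=\beta_j/(256\eps)$. Define $w'_i=w_i$ if $i\in G$ and $\Delta(X_i)\le\theta$, and $w_i'=0$ otherwise. By Markov's inequality and~\eqref{eq:rem},
\[
\rem(w')\le\rem(w)+\eps+A/\theta\le\rem(w)+2049\,\eps\le\rho .
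\]
So Lemma~\ref{lem:good}(ii) applies to $w'$. For every $u\in[-1,1]^m$ it gives
\[
|u^\top M(w')u|\le6\rho R^2+4RA+2\theta A\le33R\beta_j+\lambda_j/16\le\lambda_j/8 .
\]
The last step uses $\lambda_j\ge\beta_0\beta_j/\eps\ge32KR\beta_j$. By Lemma~\ref{lem:groth}, $\sdp(M(w'))\le\lambda_j/2=\lambda_{j-1}$. Thus $(j-1,w')$ is feasible. Its cost is lower than that of $(j,w)$ by at least $(K-2049)\eps>\eps$, which contradicts Definition~\ref{def:filter}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:progress}]
If $j\ge1$, Lemmas~\ref{lem:sound} and~\ref{lem:scale} give $u^\top\nu\ge A/2$. If $j=0$, Lemma~\ref{lem:sound} gives $u^\top\nu\ge A/2-2\beta_0$. In both cases $A\le2u^\top\nu+4\beta_0$. Since $\rem(w^G)\le\rho$, we have $\Eh[\min(1,\Delta)]\le A+\rho$. By Lemma~\ref{lem:tv} and~\eqref{eq:drift},
\[
\dtv(P,Q)\le2(A+\rho+3\eps R)\le4u^\top\nu+9\beta_0 .
\]
Finally, $\beta_0=O(\eps R\log(d/\eps))$.
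\end{proof}

\section{Robust Learning of Arbitrary Bayesian Networks}
\label{sec:main}

We now state the algorithm and prove the upper bound.

\begin{theorem}
\label{thm:upper}
Let $0<\eps\le1/3$, and let $P$ be any Bayesian network on a known graph $H$. Given an $\eps$-corrupted set of $N\ge C_0m/\eps^2$ samples, Algorithm~\ref{alg:1} runs in time $\poly(N)$. With probability at least $9/10$ it outputs a network $Q$ on $H$ with
\[
\dtv(P,Q)=O\Bigl(\eps\sqrt{d\log(1/\eps)}\,\log(d/\eps)\Bigr).
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{Learning an Arbitrary Bayesian Network from Corrupted Samples}
\label{alg:1}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{The graph $H$, the corruption rate $\eps$, and samples $X_1,\dots,X_N$.}
\Output{A Bayesian network on $H$.}
Let $\eta=\eps^2/d^2$, $T=\lceil m/(\eta\eps)\rceil$ and $q^0=(1/2,\dots,1/2)$\;
\For{$t=0$ {\bf to} $T-1$}{
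  Run the filter of Definition~\ref{def:filter} at $q^t$ to obtain $\nu^t$\;
  Let $q^{t+1}$ be $q^t+\eta\,\nu^t$ with each entry clipped to $[0,1]$\;
}
\Return{the network $Q^t$ with table $q^t$, for a uniformly random $t\in\{0,\dots,T-1\}$}\;
\end{algorithm}

\begin{proof}
Assume the conditions of Section~\ref{sec:cond}, which hold with probability at least $19/20$. Define
\[
\Psi(q)=\sum_k\sqrt{(p_k-q_k)^2+(\eps/d)^2},\qquad u^t=-\nabla\Psi(q^t).
\]
Then $u^t\in[-1,1]^m$. It satisfies~\eqref{eq:sign} at $q^t$, because $z^2/\sqrt{z^2+s^2}\ge|z|-s$ for all real $z$ and all $s>0$.

Each summand of $\Psi$ has second derivative at most $d/\eps$. Clipping moves each entry toward $p_k$, so it cannot increase $\Psi$. Since $\|\nu^t\|_2^2\le d$,
\[
\Psi(q^{t+1})\le\Psi(q^t)-\eta\,(u^t)^\top\nu^t+\frac{\eta^2d^2}{2\eps}
=\Psi(q^t)-\eta\bigl((u^t)^\top\nu^t-\eps/2\bigr).
\]
The values of $\Psi$ on $[0,1]^m$ lie in an interval of length $m$. Summing over $t$ gives
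\[
\frac1T\sum_{t<T}(u^t)^\top\nu^t\le\frac m{\eta T}+\frac\eps2\le\frac{3\eps}2 .
\]
By Lemma~\ref{lem:progress}, the average of $\dtv(P,Q^t)$ over $t$ is $O(\eps R\log(d/\eps))$. By Markov's inequality, a random iterate has at most $20$ times this error with probability at least $19/20$.

There are $T=O(md^2/\eps^3)$ calls to the filter, and each step adds $O(\log N)$ bits to the entries of the table. So the running time is polynomial.
\end{proof}

\section{Hiding a Bias from Low-Degree Statistics}
\label{sec:gadget}

In this section we prove Lemma~\ref{lem:gadget}, with the parameters of~\eqref{eq:params}. Put $\zeta=50D^2/\sqrt L$. By the choice of $L$,
\begin{equation}
\label{eq:zeta}
L^{-1/2}\le\zeta\le\tfrac16L^{1/r-1/2}<1 .
\end{equation}

A \emph{block} consists of $L$ groups of $b$ uniform bits. Let $E_l$ be the conjunction of the $l$-th group. The variables $E_1,\dots,E_L$ are independent with mean $1/L$, so $Z=\sum_lE_l$ has mean $1$. We first construct a function $\psi$ that is supported on large values of $Z$, but that low-degree functions cannot tell apart from the constant $1$ on the event $E_l=1$.

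\begin{lemma}[One Block]
\label{lem:block}
There is a function $\psi:\{0,\dots,L\}\to\R$ such that
\begin{itemize}
\item[(i)] for each $l$, the function $E_l\cdot(1-\psi(Z))$ has no nonzero Fourier coefficient of degree less than $D$,
\item[(ii)] $\E\bigl[\sqrt Z\,|\psi(Z)|\bigr]\le\zeta$,
\item[(iii)] $|\psi|\le L^L-1$ everywhere.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mu(z)=\Pr[Z=z\mid E_1=1]$. By symmetry, $\mu(z)=z\Pr[Z=z]$. Let $\theta=\lfloor L/D^2\rfloor$, so that $\theta\ge L/(2D^2)\ge2$. Consider the points $z_i=\theta i^2\in[L]$ for $i\in[D]$, and their Lagrange polynomials
\[
\mathcal L_i(z)=\prod_{i'\ne i}\frac{z-z_{i'}}{z_i-z_{i'}}=\mathcal L_i(0)\prod_{i'\ne i}\Bigl(1-\frac z{z_{i'}}\Bigr).
\]
We have
\[
|\mathcal L_i(0)|=\prod_{i'\ne i}\frac{i'^2}{|i'^2-i^2|}=\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}\le2,
\qquad \sum_{i'}\frac1{z_{i'}}\le\frac{\pi^2}{6\theta}\le1 .
\]
Hence $|\mathcal L_i(z)|\le2e^z$ for $z\ge0$. Let $c_i=\E_{z\sim\mu}[\mathcal L_i(z)]$. Under $\mu$, the variable $z-1$ is $\mathrm{Binomial}(L-1,1/L)$, so
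\[
|c_i|\le2e\Bigl(1+\frac{e-1}L\Bigr)^{L-1}\le2e^e\le32 .
\]
Define $\psi(z_i)=c_i/\mu(z_i)$, and $\psi=0$ at all other points. By Lagrange interpolation, every polynomial $\pi$ of degree less than $D$ satisfies
\begin{equation}
\label{eq:quadrature}
\E_\mu[\psi\pi]=\sum_ic_i\,\pi(z_i)=\E_\mu[\pi].
\end{equation}

For (i), let $\chi$ be a character of degree less than $D$. It involves fewer than $D$ groups, so $\E[\chi\mid E_1,\dots,E_L]$ is a linear combination of monomials $E_S=\prod_{l'\in S}E_{l'}$ with $|S|<D$. For such a monomial, put $s=|S\setminus\{l\}|$. Then
\[
\E[E_S\mid E_l=1,\ Z=z]=\binom{z-1}{s}\Big/\binom{L-1}{s}
\]
is a polynomial in $z$ of degree less than $D$. By~\eqref{eq:quadrature}, $\E[E_SE_l(1-\psi(Z))]=0$, which proves (i).

For (ii), the identity $\mu(z)=z\Pr[Z=z]$ gives
\[
\E\bigl[\sqrt Z\,|\psi(Z)|\bigr]=\sum_{i=1}^D\frac{|c_i|}{\sqrt{z_i}}\le\frac{32D}{\sqrt\theta}\le\frac{32\sqrt2\,D^2}{\sqrt L}\le\zeta .
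\]
For (iii), note that $\mu(z)\ge L^{-(L-1)}$ for every $z\in[L]$. So $|\psi|\le32L^{L-1}\le L^L-1$.
\end{proof}

We now take a product of $t$ blocks. The aim is to multiply the savings $\zeta$ over most of the blocks, while adding the degrees $D$ over the others.

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Divide the $h$ roots into $t$ blocks, with conjunctions $E_{j,l}$ and counts $Z_j$ for $j\in[t]$. There is one leaf for each $\omega\in[L]^t$. Put
\[
C_\omega=\prod_{j=1}^tE_{j,\omega_j},\qquad v=\frac{\eps}{3^t\zeta^{\,t-g}},\qquad \Lambda=\sum_\omega y_\omega C_\omega .
\]
Each $C_\omega$ is a conjunction of $tb$ roots. Under $P_\ast$, the leaves are independent given the roots, and $y_\omega$ has mean $vC_\omega$. By~\eqref{eq:zeta}, $v\le\eps L^{t/2}<0.02$, so $P_\ast$ is $0.49$-balanced.

The density of $P_\ast$ relative to $U$ is $\prod_\omega(1+vy_\omega C_\omega)$. Since $vL^t\le1$, and $e^x-1-x\le x^2$ on $[0,1]$,
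\begin{equation}
\label{eq:linear}
\Bigl|\prod_\omega(1+vy_\omega C_\omega)-1-v\Lambda\Bigr|\le(vL^t)^2\le\min\Bigl(\eps,\ \frac{v\,2^{-t}}{20}\Bigr).
\end{equation}

Write $\psi_j=\psi(Z_j)$. For $\mathcal B\subseteq[t]$, let $\Phi_{\mathcal B}=\prod_{j\in\mathcal B}(1-\psi_j)\prod_{j\notin\mathcal B}\psi_j$. These $2^t$ functions sum to $1$. Define
\[
\Phi=\sum_{|\mathcal B|\ge g}\Phi_{\mathcal B},\qquad F=v\,\Lambda\,\Phi .
\]

\emph{Fourier expansion.}
The function $C_\omega\Phi_{\mathcal B}$ is a product of functions of disjoint blocks. By Lemma~\ref{lem:block}(i), each factor with $j\in\mathcal B$ is supported on characters of degree at least $D$. So $C_\omega\Phi$ is supported on characters of degree at least $gD$, and $F$ has the stated form.

By Lemma~\ref{lem:block}(iii), $|C_\omega\Phi|\le2^tL^{tL}$. By Cauchy--Schwarz and Parseval, the absolute values of its Fourier coefficients sum to at most $2^{h/2}=L^{tL/2}$ times this bound. Therefore
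\[
\sum_{\omega,I}|\widehat F(\omega,I)|\le v\,L^t\,2^tL^{3tL/2}\le\tfrac12\,\eps L^{2tL}=\tfrac12 .
\]
The coefficients are rational, and they can be computed by summing over all $2^h\le1/\eps$ values of $\xi$.

\emph{Distance from $\tilde P_\ast$.}
Under $U$, and given the roots, $\Lambda$ is a sum of $W=\prod_jZ_j$ independent signs. Its second moment is $W$ and its fourth moment is at most $3W^2$. By H\"older's inequality,
\begin{equation}
\label{eq:khintchine}
\sqrt{W/3}\le\E_U\bigl[|\Lambda|\bigm|\xi\bigr]\le\sqrt W .
\end{equation}
By Lemma~\ref{lem:block}(ii), $\E[\sqrt{Z_j}\,|1-\psi_j|]\le1+\zeta\le2$. The blocks are independent, so
\[
\E_U|v\Lambda-F|\le v\sum_{|\mathcal B|<g}\E\bigl[\sqrt W\,|\Phi_{\mathcal B}|\bigr]
\le v\sum_{|\mathcal B|<g}2^{|\mathcal B|}\zeta^{\,t-|\mathcal B|}\le v\,3^t\zeta^{\,t-g}=\eps .
\]
Together with~\eqref{eq:linear}, this gives $\dtv(P_\ast,\tilde P_\ast)\le\frac12(\eps+\eps)=\eps$.

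\emph{Distance from $U$.}
We have $\E\sqrt{Z_j}\ge\Pr[Z_j\ge1]\ge1/2$, so~\eqref{eq:khintchine} gives $\E_U|\Lambda|\ge2^{-t}/\sqrt3$. By~\eqref{eq:linear} and~\eqref{eq:zeta},
\[
\dtv(P_\ast,U)\ge\frac{v\,2^{-t}}2\Bigl(\frac1{\sqrt3}-\frac1{20}\Bigr)\ge\frac\eps4\,(6\zeta)^{-t}\zeta^{\,g}
\ge\frac\eps4\,L^{t/2-g}L^{-g/2}\ge\eps L^{t/2-2g}=\delta . \qedhere
\]
\end{proof}

\section{Lower Bounds for Efficient Algorithms}
\label{sec:lower}

In this section we prove the two formal versions of Theorem~\ref{thm:simple-lower}.

\begin{theorem}
\label{thm:sq}
For all $C\ge1$ and $0<\gamma<1/2$ there is a constant $C'$ with the following property. In each of the three cases below, for infinitely many $d$, there are a graph on $d$ nodes with $m\le d^{C'}$ and a corruption rate $\eps\in[d^{-C'},d^{-1/C'}]$ for which no SQ algorithm with at most $(m/\eps)^C$ queries of tolerance $(m/\eps)^{-C}$ has error $\kappa\eps$.
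\begin{itemize}
\item[(i)] $\kappa=d^{1/2-\gamma}$, for $0.49$-balanced two-layer networks.
\item[(ii)] $\kappa=\alpha^{-1/2+\gamma}$, for $0.49$-balanced two-layer networks with a given minimum configuration probability $\alpha\in[\eps^{1/2},\eps^{1/C'}]$.
\item[(iii)] $\kappa=d^{1/C'}$, for networks of in-degree two.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{thm:lpn}
Let $C\ge1$ and $0<\gamma<1/2$. Suppose an algorithm takes $H$, $\eps$, and $\eps$-corrupted samples from any $0.49$-balanced two-layer network $P$ on $H$, and runs in time $\poly(m/\eps)$. Suppose that with probability at least $2/3$ it outputs a circuit computing the probabilities of a distribution $Q$ with
\[
\dtv(P,Q)\le\eps\,d^{1/2-\gamma}\log^C(m/\eps).
\]
Then $n$-dimensional LPN can be solved in time $2^{O(n^\beta)}$, for some $\beta<1$ that depends only on $\gamma$.
\end{theorem}

In both proofs we take $r=\lceil4/\gamma\rceil$ in~\eqref{eq:params}, so that
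\begin{equation}
\label{eq:delta}
\delta\ge\eps\,(L^t)^{1/2-\gamma/2}.
\end{equation}

\subsection{Hiding the Roots}

Let $\ell\ge4rLb$, so that $h\le g\ell/4$. A \emph{key} is a tuple $s=(s_1,\dots,s_h)\in(\F_2^\ell)^h$. Let $I_\omega\subset[h]$ be the set of parents of $y_\omega$ in $P_\ast$. We use two graphs, neither of which depends on the key. On each, a key defines a map $\pi_s$ from a point $x\in\{0,1\}^d$ to a pair $(\xi,y)$.

\paragraph{The Parity Graph.}
For each $i\in[h]$ there are $\ell+1$ roots, forming a vector $a_i\in\F_2^\ell$ and a bit $z_i$. There is one leaf $y_\omega$ for each $\omega$, whose parents are the roots $(a_i,z_i)$ with $i\in I_\omega$. The map $\pi_s$ keeps the leaves and sets $\xi_i=z_i+\inner{a_i,s_i}$. This graph has $d=L^t+h(\ell+1)$ nodes.

\paragraph{The Selection Graph.}
For each $i\in[h]$ and $\sigma\in\F_2^\ell$ there is a root $a_{i,\sigma}$. For each $\omega$ and each $\boldsymbol\sigma\in(\F_2^\ell)^{I_\omega}$ there is a leaf $y_{\omega,\boldsymbol\sigma}$, whose parents are the $tb$ roots $a_{i,\sigma_i}$ with $i\in I_\omega$. The map $\pi_s$ sets $\xi_i=a_{i,s_i}$ and $y_\omega=y_{\omega,\,s|_{I_\omega}}$. When the roots are uniform, this graph has $\alpha=2^{-tb}=L^{-t}$.

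\medskip
Since $h\le L^t$, both graphs satisfy
\begin{equation}
\label{eq:size}
L^t\le d\le m\le h2^\ell+L^{t(\ell+2)}\le L^{2t\ell},\qquad m/\eps\le L^{3t\ell}.
\end{equation}

In both graphs, $\pi_s$ maps the uniform distribution to the uniform distribution. Let $P_s$ and $\tilde P_s$ be the distributions whose densities relative to $U$ are those of $P_\ast$ and $\tilde P_\ast$ composed with $\pi_s$. Then $P_s$ is a $0.49$-balanced network on the given graph, with uniform roots, and so is $U$. Composition with $\pi_s$ preserves $L_1$ norms, so Lemma~\ref{lem:gadget} gives
\begin{equation}
\label{eq:dist}
\dtv(P_s,\tilde P_s)\le\eps,\qquad\dtv(P_s,U)\ge\delta .
\end{equation}

\subsection{Statistical Query Algorithms}

The next lemma is the classical orthogonality argument~\cite{BFJKMR94}, applied to the distributions $\tilde P_s$.

\begin{lemma}
\label{lem:sq}
On either graph, an SQ algorithm with $T$ queries of tolerance $\tau$ that has error less than $\delta/2$ on $U$ and on all the networks $P_s$ satisfies
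\[
T/\tau^2\ \ge\ \tfrac13\,2^{gD\ell/2}\ \ge\ \tfrac13\,(m/\eps)^{D/(6rb)} .
\]
\end{lemma}

\begin{proof}
A given key agrees in at least $gD$ of its $h$ positions with at most a $2^{h-gD\ell}$ fraction of all keys. A greedy choice therefore gives a set $\mathcal K$ of at least $2^{gD\ell/2}$ keys, any two of which agree in fewer than $gD$ positions.

The function $(y_\omega\chi_I)\circ\pi_s$ is a character of $\{0,1\}^d$. In both graphs, this character determines $I$ and the restriction of $s$ to $I$. Every set $I$ occurring in $F$ has size at least $gD$. So the functions $F\circ\pi_s$ for $s\in\mathcal K$ have disjoint Fourier supports. They are thus orthogonal in $L_2(U)$, and each has norm at most $1$. By Bessel's inequality, every query $\varphi$ satisfies
\[
\sum_{s\in\mathcal K}\bigl(\E_{\tilde P_s}[\varphi]-\E_U[\varphi]\bigr)^2\le1 .
\]
Hence $\E_U[\varphi]$ is a valid answer for all but at most $1/\tau^2$ keys.

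Run the algorithm with the answers $\E_U[\varphi]$. With probability at least $2/3$, its output is at distance less than $\delta/2$ from $U$. By~\eqref{eq:dist}, it is then at distance more than $\delta/2$ from every $P_s$.

Now draw $s$ uniformly from $\mathcal K$, and let the oracle for $\tilde P_s$ answer $\E_U[\varphi]$ whenever this is valid. The run is the same as before, except with probability at most $T/(\tau^2|\mathcal K|)$. So the algorithm succeeds with probability at most $1/3+T/(\tau^2|\mathcal K|)$, and this must be at least $2/3$. This proves the first inequality. The second follows from~\eqref{eq:size}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Since $b=O(r\log D)$, we can fix a constant $D$ with $D/(6rb)\ge3C+2$. This fixes $L$, and we take $\ell=4rLb$ and $C'=10\ell$. By Lemma~\ref{lem:sq}, no algorithm with the stated resources has error less than $\delta/2$.

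Now let $g\to\infty$. The bounds on $m$ and $\eps$ follow from~\eqref{eq:params} and~\eqref{eq:size}. It remains to check that $\kappa\eps<\delta/2$ for large $g$.

For (i), use the parity graph. It has $d=L^t+O(t)$ nodes, so~\eqref{eq:delta} gives the claim. For (ii), use the selection graph. It has $\alpha=L^{-t}=\eps^{1/(2L)}$, and~\eqref{eq:delta} applies again.

For (iii), start from the selection graph. For each leaf, compute the conjunction of its parents by a chain of deterministic nodes of in-degree two, and make the end of the chain the only parent of the leaf. Extend $U$, $P_s$ and $\tilde P_s$ deterministically to the new nodes. The extensions of $U$ and $P_s$ are networks on the new graph, and the table is no larger than before. Queries on the new graph are functions of the old variables, and a hypothesis can be projected onto those variables. So the lower bound still holds. Finally, $d^{1/C'}\le L^{t/5}$ by~\eqref{eq:size}, while $\delta\ge\eps L^{t/4}$.
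\end{proof}

In case (ii) one may instead fix a large $g$ and let $\ell\to\infty$. The same loss of $\alpha^{-1/2+\gamma}$ then occurs with $\eps$, $\alpha$ and the in-degree all constant.

\subsection{General Algorithms}

The function $F$ involves many parities, on overlapping parts of the key. To generate all of them from a single LPN instance, we let the key be an encoding of the LPN secret under a random linear code.

\begin{lemma}
\label{lem:reduction}
Let $n\le gD\ell/2$. There is a randomized procedure that draws matrices $G_1,\dots,G_h\in\F_2^{\ell\times n}$ and then converts $n$-dimensional LPN samples into points of the parity graph, in time $\poly(m/\eps)$ per point. With probability at least $1-2^{-gD\ell/4}$ over the matrices, the following holds. If the labels are uniform, the points are independent samples from $U$. If the labels have secret $x$, they are independent samples from $\tilde P_s$, where $s_i=G_ix$.
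\end{lemma}

\begin{proof}
Draw the matrices uniformly. The probability that some nonzero vector lies in the kernels of $gD$ of them is at most $2^n2^h2^{-gD\ell}\le2^{-gD\ell/4}$. Assume that this does not happen. Then for every $I$ with $|I|\ge gD$, the linear map $(a_i)_{i\in I}\mapsto\sum_{i\in I}G_i^\top a_i$ is onto $\F_2^n$.

To produce a point, choose a pair $(\omega,I)$ with probability $2|\widehat F(\omega,I)|$. With the remaining probability, output a uniform point. If $(\omega,I)$ was chosen, take a fresh LPN sample $(a,o)$, and draw $(a_i)_{i\in I}$ uniformly subject to $\sum_{i\in I}G_i^\top a_i=a$. Draw all other roots, and all leaves other than $y_\omega$, uniformly. Finally set
\[
y_\omega=\operatorname{sign}\bigl(\widehat F(\omega,I)\bigr)\cdot(-1)^{\,o+\sum_{i\in I}z_i}.
\]
The roots are uniform, because $a$ is uniform and the map is onto. If $o$ is uniform, the whole point is uniform.

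Otherwise $o=\inner{a,x}+e=\sum_{i\in I}\inner{a_i,s_i}+e$, so $y_\omega=\operatorname{sign}(\widehat F(\omega,I))\,\chi_I(\xi)\,(-1)^e$. Since $\E[(-1)^e]=1/2$, the point has density $1+\frac12\operatorname{sign}(\widehat F(\omega,I))\,y_\omega\chi_I(\xi)$. Averaging over the choice of $(\omega,I)$ gives the density $1+F\circ\pi_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
Use the parity graph with $g=D$ and $\ell=4rLb$. Given $n$, let $D$ be the least integer for which $gD\ell/2\ge n$. Implied constants may depend on $r$. We have $L=\Theta(D^{2r})$ and $n=\Theta(D^{2r+2}\log D)$. By~\eqref{eq:size},
\[
\log_2(m/\eps)\le3tb\ell=O\Bigl(\frac{n\log D}D\Bigr)=O(n^\beta),\qquad\text{where }\beta=1-\frac1{2r+3}.
\]
Both $\log(m/\eps)$ and the number of roots are polynomial in $D$, whereas $L^t\ge2^D$. So for large $n$ we have $d\le2L^t$, and~\eqref{eq:delta} gives
\begin{equation}
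\label{eq:margin}
100\,\eps\,d^{1/2-\gamma}\log^C(m/\eps)\le\delta/3 .
\end{equation}

Run the learner with corruption rate $100\eps$ on the $N$ points it requests, produced by Lemma~\ref{lem:reduction}. If the labels are uniform, these are uncorrupted samples from $U$. By~\eqref{eq:margin}, the output then satisfies $\dtv(Q,U)\le\delta/3$ with probability at least $2/3-o(1)$.

Otherwise the points are samples from $\tilde P_s$. By~\eqref{eq:dist}, they can be coupled with samples from $P_s$ so that at most $\eps N$ of them differ in expectation. By Markov's inequality, at most $100\eps N$ differ with probability at least $0.99$. Except on the remaining event, the input is one that the adversary of Definition~\ref{def:adv} can produce. So with probability at least $2/3-0.01-o(1)$ we have $\dtv(Q,P_s)\le\delta/3$, and hence $\dtv(Q,U)\ge2\delta/3$.

It remains to tell the two cases apart. We have
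\[
\dtv(Q,U)=\E_{X\sim U}\bigl[(1-2^dQ(X))_+\bigr],
\]
and the quantity inside the expectation lies in $[0,1]$. So $O(1/\delta^2)$ evaluations of $Q$ estimate the distance to within $\delta/7$ with probability $0.99$. Comparing the estimate with $\delta/2$ solves LPN with probability at least $0.6$ for large $n$. The total time is $\poly(m/\eps)=2^{O(n^\beta)}$.
\end{proof}

\appendix

\section{Deterministic Conditions on Good Samples}
\label{app:cond}

\begin{lemma}
There is a universal constant $C_0$ such that, for $N\ge C_0m/\eps^2$, conditions~\eqref{eq:moments} and~\eqref{eq:drift} hold for all $u$ and $q$ with probability at least $19/20$.
\end{lemma}

\begin{proof}
The functions $|\Eh[a_u]|$ and $\Eh[e_u^2]$ are convex in $u$, and $\Eh[\phi_{u,p}]$ is affine in each coordinate of $u$. So it suffices to prove~\eqref{eq:moments} for $u\in\{\pm1\}^m$.

Fix such a $u$ and let $x\sim P$. Then $a_u(x)=\sum_iu_{k(i,x)}(x_i-p_{k(i,x)})$ is a sum of $d$ martingale differences, each lying conditionally in an interval of length $1$. Hence $\E[a_u]=0$. The function $\phi_{u,p}$ is the sum of the products of distinct differences, so $\E[\phi_{u,p}]=0$ as well. The Azuma--Hoeffding inequality gives $\Pr[|a_u|>s]\le2e^{-2s^2/d}$, and therefore
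\[
\E[e_u^2]\le\int_0^\infty4s\,e^{-2(R+s)^2/d}\,ds\le d\,e^{-2R^2/d}=\eps^2d\le\eps d/2 .
\]

Since $|\phi_{u,p}|\le a_u^2+d$ and $e_u^2\le a_u^2$, the variables $a_u/\sqrt d$, $\phi_{u,p}/d$ and $e_u^2/d$ have subexponential norm $O(1)$. By Bernstein's inequality~\cite[Section~2.8]{Ver18}, the average of $N$ copies of any one of them is within $\eps/2$ of its mean, except with probability $2e^{-\Omega(N\eps^2)}$. A union bound over the $2^m$ sign vectors proves~\eqref{eq:moments} with probability at least $39/40$.

For~\eqref{eq:drift}, take a grid in $[0,1]^m$ with spacing at most $\eps/d$ and at most $(3d/\eps)^m\le e^{3mR^2}$ points. At each grid point, Hoeffding's inequality shows that the two expectations in~\eqref{eq:drift} differ by more than $\eps R$ with probability at most $2e^{-2N\eps^2R^2}$. By a union bound, with probability at least $39/40$ this happens at no grid point. Rounding $q$ to the grid changes $\Delta_q$ by at most $\eps$ everywhere. So for every $q$ the difference is at most $\eps R+2\eps\le3\eps R$.
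\end{proof}

\end{document}
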